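\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\kk}{\kappa}
\newcommand{\slip}{\sigma_{\rm lip}}
\newcommand{\smon}{\sigma_{\rm mon}}
\newcommand{\sopt}{\sigma_{\rm opt}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf FULL STABILITY WITH AND WITHOUT A POTENTIAL:\\
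THE SHARP EXPONENT OF THE GAP\\ IN FINITE-DIMENSIONAL NORMED SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} The variational inequality $v\in N_\B(x)$ on the unit ball of a $d$-dimensional normed space can be made fully stable at the cost of a residual. One may do this by passing to a strongly monotone system or, more restrictively, to a tilt-stable minimization problem. Let $\smon$ and $\sopt$ be the best residuals available in these two ways when the stability modulus equals one. They coincide in Euclidean spaces. We prove that $\smon\le\sopt\le2\sqrt{d\,\smon}$ for every norm, and we construct norms for which the second estimate is attained up to logarithmic factors, over the whole range of $\smon$. In particular, for all $d$ and $\ve\in(0,1/2]$ there is a norm on $\R^d$ whose unit ball carries a smooth operator that is strongly monotone with modulus one and bounded by $C\ve^{-3}$, although $\sopt\ge c\,\ve d^{1/2-\ve}$. The exponent $1/2$ cannot be increased. It follows that $1/4$ is the sharp exponent for the growth in $d$ of the martingale type~2 constant under a bound on the Gaussian type~2 constant, and that stochastic and online convex optimization are polynomially separated in suitable norms. The norms are obtained by a random construction.\\[1ex]
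{\em Mathematics Subject Classification}. Primary 49J53, 47H05; Secondary 90C31, 46B07.\\[1ex]
{\em Key words and phrases}. Parametric variational systems, full stability, tilt stability, strong monotonicity, strong convexity, regularization, martingale type, dimension reduction.}

\section{Introduction}

This paper concerns the quantitative stability of {\em parametric variational systems}
\begin{equation}\label{pvs}
v\in f(x,p)+\partial_xg(x,p),
\end{equation}
in which $x$ is the decision variable and $(v,p)$ are perturbations. When the base $f$ is a gradient in $x$, the system describes stationary points of an optimization problem, and the relevant notions are tilt stability \cite{PR} and full stability \cite{LPR} of minimizers. Mordukhovich and Nghia \cite{MN} extended full stability to systems \eqref{pvs} in Hilbert spaces whose base need not have a potential. For fixed $p$, their condition on a localization $\vartheta$ of the solution map is equivalent to
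\begin{equation}\label{fs}
\la v-v',\vartheta(v)-\vartheta(v')\ra\ge\kk\|\vartheta(v)-\vartheta(v')\|^2,
\end{equation}
which expresses local strong maximal monotonicity of the system \cite[Lemma~3.3]{MN}. In this form the condition makes sense in every normed space. For later work on full stability, and on local maximal monotonicity in Banach spaces, see \cite{BR,KKMP}.

The main characterization in \cite{MN} is proved by a reduction to optimization. The Jacobian of $f$ at the reference point is replaced by its symmetric part, and the modulus $\kk$ is preserved up to an arbitrarily small loss. Near a single solution, then, dropping the potential gains nothing. It is natural to ask whether this remains true when stability is required for all perturbations at once. {\em Can a variational system be substantially more stable than every optimization problem that serves the same purpose, and if so, by how much?}

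We study this question for the basic system
\begin{equation}\label{lin}
v\in N_\B(x),
\end{equation}
where $\B$ is the closed unit ball of a $d$-dimensional normed space $X$. Its solutions maximize $\la v,\cdot\ra$ on $\B$ and depend discontinuously on $v$, so stability can be obtained only by accepting a residual. Normalize the stability modulus to one. Let $\smon(X)$ be the infimum of the residuals of mappings satisfying \eqref{fs}, and let $\sopt(X)$ be the corresponding infimum for argminimum mappings. Precise definitions are given in Section~2. A bounded strongly monotone operator that stabilizes \eqref{lin} also stabilizes every continuous monotone variational inequality on $\B$; see Section~6.

The constant $\sopt$ belongs to a classical circle of ideas: strongly convex functions on the ball, mirror descent \cite{NY,SST}, and martingale inequalities \cite{P}. For the simplex, the trade-off between residual and Lipschitz modulus is studied in \cite{EMMZ}. Both $\smon$ and $\sopt$ equal $1/4$ in Euclidean spaces. Our main results state that
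\[
\smon(X)\le\sopt(X)\le2\sqrt{d\,\smon(X)}
\]
for every $X$, and that for all $1\le k\le d$ and $\ve\in(0,1/2]$ there is a $d$-dimensional space with
\[
\smon(X)\le C\ve^{-3}k\quad\mbox{and}\quad\sopt(X)\ge c\,\ve k\,(d/k)^{1/2-\ve}.
\]
Thus the largest value of $\sopt/\smon$ in dimension $d$ is $\sqrt d$ up to a power of $\log d$. We do not determine the exact logarithmic factor.

The upper estimate is short and combines John's theorem with Gaussian smoothing, as used in \cite{ALST,DBW}. Most of the work lies in showing that it is sharp. The closest predecessors we know are the nonreflexive spaces of type~2 of James \cite{J2} and of Pisier and Xu \cite{PX}. They show that inequalities for independent sums do not imply the corresponding inequalities for martingales. Those results are infinite-dimensional and do not concern monotone operators. We are not aware of an earlier separation that is polynomial in the dimension, even for the two type constants.

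The paper is organized as follows. Section~2 defines the stability constants and relates them to random sums. Section~3 proves the upper estimate and states the sharpness theorem. Section~4 constructs a strongly monotone operator on functions on a binary tree of depth $J$, with constants independent of $J$. That space has dimension $2^J-1$, so it gives only a logarithmic gap. Section~5, the main part of the proof, reduces the dimension to about $J^2$ and keeps both the operator and the tree. The reduction is nonlinear: a nonsmooth penalty confines all relevant solutions to small subtrees, on which a random linear map is well behaved. Section~6 gives applications to parametric variational inequalities, type constants, and stochastic optimization.

All spaces are real, nonzero, and finite-dimensional. The dual of $(X,\|\cdot\|)$ is $(X^*,\|\cdot\|_*)$, with closed unit ball $\B_*$. The Euclidean norm is $|\cdot|$, and $\one_D$ is the characteristic function of a set $D$. The symbols $\partial$ and $N_\B$ denote the subdifferential and normal cone of convex analysis. The letters $c,C$ stand for positive absolute constants.

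\section{Stability Constants and Preliminary Material}

An operator $F$ is {\em strongly monotone with modulus} $\kk$ if $\la v-v',x-x'\ra\ge\kk\|x-x'\|^2$ for all pairs $(x,v),(x',v')$ in its graph. We use the following standard facts; see \cite[Chapter~2]{FP} and \cite[Chapter~12]{RW}. A variational inequality with a continuous operator $A$ on a closed convex set $K\ni0$ is solvable if $K$ is bounded, or if $\la A(z),z\ra/|z|\to\infty$ as $|z|\to\infty$ in $K$. A continuous monotone mapping defined on the whole space is maximal monotone, and so is its inverse. Adding the subdifferential of a finite convex function preserves maximal monotonicity. A maximal monotone operator that is strongly monotone has a single-valued inverse defined everywhere.

\begin{Definition}{\bf (solvers and stability constants).}\label{def}
A mapping $R\colon X^*\to\B$ is a {\sc solver with residual} $\delta$ if $\la v,u-R(v)\ra\le\delta$ for all $v\in X^*$ and $u\in\B$, that is,
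\begin{equation}\label{res}
\la v,R(v)\ra\ge\|v\|_*-\delta\quad\mbox{for all }\;v\in X^*.
\end{equation}
We denote by $\slip(X)$, $\smon(X)$, and $\sopt(X)$ the infimum of $\delta$ over the following classes of solvers, respectively:

{\bf (i)} {\sc Lipschitzian solvers}, which satisfy $\|R(v)-R(v')\|\le\|v-v'\|_*$ for all $v,v'$.

{\bf (ii)} {\sc Fully stable solvers}, which satisfy \eqref{fs} with $\kk=1$ for all $v,v'$.

{\bf (iii)} {\sc Potential solvers}, which are the Lipschitzian solvers for which there is a proper function $g\colon\B\to(-\infty,\infty]$ such that $R(v)$ minimizes $g-\la v,\cdot\ra$ on $\B$ for every $v$.
\end{Definition}

The function $g$ need not be convex. The normalization of the modulus loses no generality: if $R$ has Lipschitz modulus $1/\kk$ and residual $\delta$, then $v\mapsto R(\kk v)$ has modulus one and residual $\delta/\kk$.

For a potential solver, $\ph(v):=\max_{x\in\B}\{\la v,x\ra-g(x)\}$ is a finite convex function and $R$ is a continuous selection of $\partial\ph$. Hence $R=\nabla\ph$ and
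\begin{equation}\label{desc}
0\le\ph(v')-\ph(v)-\la v'-v,R(v)\ra\le\tfrac12\|v'-v\|_*^2.
\end{equation}

\begin{Proposition}{\bf (elementary relationships).}\label{elem} The following assertions hold:

{\bf (i)} $\frac14\le\slip(X)\le\smon(X)\le\sopt(X)$, with equalities if $X$ is Euclidean.

{\bf (ii)} If $F\colon\B\to X^*$ is continuous, strongly monotone with modulus one, and bounded in norm by $M$, then $\smon(X)\le2M$.

{\bf (iii)} If $g\colon\B\to\R$ is lower semicontinuous and strongly convex with modulus one, then $\sopt(X)\le\sup g-\inf g$.
\end{Proposition}
\pf For a Lipschitzian solver and $\|v\|_*=\frac12$, we get from \eqref{res} that $1-2\delta\le\la v,R(v)-R(-v)\ra\le\frac12$. This is the first inequality in (i), and the second is clear. For a potential solver, the function $\ph-\la\cdot,R(v)\ra$ attains its minimum at $v$. Minimizing its quadratic upper bound at $v'$, given by \eqref{desc}, yields
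\[
\ph(v')-\ph(v)-\la v'-v,R(v)\ra\ge\tfrac12\|R(v')-R(v)\|^2.
\]
Exchanging $v,v'$ and adding gives \eqref{fs} with $\kk=1$. In the Euclidean case the projection onto $\B$ is a potential solver with residual $\max_{0\le s\le1}(s-s^2)=\frac14$.

In (ii), the solution map of $v\in F(x)+N_\B(x)$ is a fully stable solver, and $\la v,u-x\ra\le\la F(x),u-x\ra\le2M$ for $u\in\B$. In (iii), the argminimum mapping $R$ of $g-\la v,\cdot\ra$ has Lipschitz modulus one, and $\la v,u-R(v)\ra\le g(u)-g(R(v))$.\epf

We use the type~2 constants in their first-moment forms. Let ${\sf T}(X^*)$ be the least constant such that
\[
\E\Big\|\sum_i\gamma_iy_i\Big\|_*\le{\sf T}(X^*)\Big(\sum_i\|y_i\|_*^2\Big)^{1/2}
\]
for all finite families $y_i\in X^*$ and independent standard Gaussian variables $\gamma_i$. Let ${\sf M}(X^*)$ be the least constant such that
\[
\E\|v_n\|_*\le{\sf M}(X^*)\Big(\sum_{j=1}^n\E\|v_j-v_{j-1}\|_*^2\Big)^{1/2}
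\]
for all square-integrable martingales $0=v_0,v_1,\ldots,v_n$ in $X^*$. The second estimate below is the usual consequence of smoothness; cf.\ \cite{P}.

\begin{Lemma}{\bf (solvers and random sums).}\label{type}
We have ${\sf T}(X^*)^2\le4\slip(X)$ and ${\sf M}(X^*)^2\le8\sopt(X)$.
\end{Lemma}
\pf Let $R$ be a Lipschitzian solver with residual $\delta$, and put $G=\sum\gamma_iy_i$. Since $G-\gamma_iy_i$ is independent of $\gamma_i$,
\[
\E\|G\|_*-\delta\le\E\la G,R(G)\ra=\sum_i\E\,\gamma_i\la y_i,R(G)-R(G-\gamma_iy_i)\ra\le\sum_i\|y_i\|_*^2.
\]
Replacing $y_i$ by $sy_i$ and optimizing over $s>0$ proves the first estimate.

Now let $R=\nabla\ph$ be a potential solver, and put $\Sigma=\sum\E\|v_j-v_{j-1}\|_*^2$. By \eqref{desc} we have $\E\ph(v_n)\le\ph(0)+\Sigma/2$, and Jensen's inequality gives $\E\ph(v_n/2)\ge\ph(0)$. Moreover,
\[
\ph(v)-\ph(v/2)\ge\la v/2,R(v/2)\ra\ge\tfrac12\|v\|_*-\delta.
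\]
Thus $\E\|v_n\|_*\le2\delta+\Sigma$, and scaling the martingale yields $(\E\|v_n\|_*)^2\le8\delta\Sigma$.\epf

The next lemma allows us to restrict attention to perturbations in $\B_*$.

\begin{Lemma}{\bf (smooth operators from local solution maps).}\label{smooth}
Let $\vartheta\colon\B_*\to X$ satisfy \eqref{fs} on $\B_*$ with $\kk>0$, and suppose that $\la y,\vartheta(y)\ra\ge\alpha>0$ whenever $\|y\|_*=1$. Then there is a ${\cal C}^\infty$ mapping $F$ from a neighborhood of $\B$ into $X^*$ that is strongly monotone with modulus one and bounded in norm by $2/(\alpha\kk)$.
\end{Lemma}
\pf Let $\|x\|<\alpha$. Since $\vartheta$ is continuous, there is $y\in\B_*$ with $\la y'-y,\vartheta(y)-x\ra\ge0$ for all $y'\in\B_*$. Taking $y'=0$ gives $\la y,\vartheta(y)\ra<\alpha$. Hence $y$ is interior to $\B_*$, and so $\vartheta(y)=x$. The mapping $\vartheta^{-1}$ has compact graph and therefore admits a Borel selection $F_0$ on $\{\|x\|<\alpha\}$. This selection is bounded by one and strongly monotone with modulus $\kk$. Take a smooth probability density $\chi$ supported in $\{\|u\|<\alpha/4\}$. Then
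\[
F(x):=\frac2{\alpha\kk}\int F_0\Big(\frac\alpha2x+u\Big)\chi(u)\,du,\qquad\|x\|<\frac32,
\]
has the required properties.\epf

\section{Comparison of Monotone and Potential Stabilization}

We first bound the loss caused by requiring a potential. The bound holds even in comparison with solvers that are not monotone.

\begin{Theorem}{\bf (upper estimate for potential solvers).}\label{upper}
Every $d$-dimensional normed space satisfies
\[
\sopt(X)\le\sqrt d\;{\sf T}(X^*)\le2\sqrt{d\,\slip(X)}\le2\sqrt{d\,\smon(X)}.
\]
\end{Theorem}
\pf Only the first inequality remains to be proved. Give $X^*$ the Euclidean structure of the ellipsoid of least volume containing $\B_*$, so that $|y|\le\|y\|_*$. By John's theorem \cite{TJ}, there are finitely many $c_i>0$ and $y_i$ with $|y_i|=\|y_i\|_*=1$ such that $\sum c_i\,y_i\otimes y_i$ is the identity and $\sum c_i=d$. Thus $G=\sum\sqrt{c_i}\gamma_iy_i$ is a standard Gaussian vector and $\E\|G\|_*\le\sqrt d\,{\sf T}(X^*)$.

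Let $x(y)\in\B$ be the gradient of $\|\cdot\|_*$ at $y$, which exists almost everywhere. Define
\[
\ph(v):=\E\|v+G\|_*,\qquad R(v):=\E\,x(v+G).
\]
Then $R(v)\in\partial\ph(v)\cap\B$, so $R(v)$ minimizes $\ph^*-\la v,\cdot\ra$, where $\ph^*$ is the conjugate function. If $\chi$ is the density of $G$, then
\[
\|R(v)-R(v')\|\le\int|\chi(y-v)-\chi(y-v')|\,dy\le|v-v'|\,\E|\gamma_1|\le\|v-v'\|_*.
\]
Finally, $\la v,R(v)\ra=\E\|v+G\|_*-\E\la G,x(v+G)\ra\ge\|v\|_*-\E\|G\|_*$. Hence $R$ is a potential solver with residual $\E\|G\|_*$.\epf

The main result of the paper shows that this estimate is essentially optimal.

\begin{Theorem}{\bf (sharpness of the upper estimate).}\label{main}
Let $1\le k\le d$ be integers, and let $\ve\in(0,\frac12]$. There is a $d$-dimensional normed space $X$ with the following properties:

{\bf (i)} Some ${\cal C}^\infty$ mapping $F$, defined on a neighborhood of $\B$, is strongly monotone with modulus one and satisfies $\|F(x)\|_*\le C\ve^{-3}k$ on $\B$. In particular, $\smon(X)\le2C\ve^{-3}k$.

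{\bf (ii)} We have $8\sopt(X)\ge{\sf M}(X^*)^2\ge c\,\ve k\,(d/k)^{1/2-\ve}$.
\end{Theorem}

The proof occupies Sections~4 and~5. By Proposition~\ref{elem}(iii), assertion (ii) also bounds from below the oscillation of every lower semicontinuous function that is strongly convex with modulus one on this ball.

\begin{Corollary}{\bf (the largest gap in dimension $d$).}\label{gap}
For $d\ge8$ we have
\[
\frac{c\sqrt d}{\log^4d}\le\sup_{\dim X=d}\frac{\sopt(X)}{\smon(X)}\le4\sqrt d.
\]
Moreover, for each integer $1\le k\le d$ there is a $d$-dimensional space with
\[
\frac{ck}{\log^2d}\le\smon(X)\le Ck\log^3d\quad\mbox{and}\quad\sopt(X)\ge\frac{c\sqrt{dk}}{\log d}.
\]
\end{Corollary}
\pf Apply Theorem~\ref{main} with $\ve=1/\log d$. The lower bound for $\smon$ follows from that for $\sopt$ and Theorem~\ref{upper}. The case $k=1$ gives the lower bound for the ratio. The upper bound follows from Theorem~\ref{upper} and $\smon\ge\frac14$.\epf

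\section{Strongly Monotone Operators on Binary Trees}

In this section and the next, until the proof of Theorem~\ref{main}, we fix $\ve\in(0,\frac16]$ and $J=2^L$ with an integer $L\ge1$. We put
\[
\rho:=1-\ve,\qquad\Gamma:=\ve^{-1/2}J^{2\ve},\qquad\Lambda:=J^{1/(1-\ve)}.
\]
Let $\T$ be the complete binary tree whose nodes $t$ have depths $h(t)\in\{0,\ldots,J-1\}$. A {\em branch} is the set of $J$ nodes on a path from the root to a leaf. The space $\R^\T$ is paired with itself by the standard inner product.

\begin{Proposition}{\bf (an operator with constants independent of the depth).}\label{tree}
There are a norm $\|\cdot\|_E$ on $\R^\T$ and a maximal monotone operator $T\colon\R^\T\rightrightarrows\R^\T$ such that:

{\bf (i)} $\|\one_P\|_E\le1$ for every branch $P$, and $\Gamma^{-1}\max_t|S(t)|\le\|S\|_E\le|S|$ for all $S\in\R^\T$.

{\bf (ii)} $T$ is strongly monotone with modulus $\ve/2$ with respect to $\|\cdot\|_E$.

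{\bf (iii)} If $\tau\in T(S)$, then $\la\tau,S\ra\ge\|S\|_E^2$ and $\la\tau,S\ra\ge\ve^2\|\tau\|_{E^*}^2$, where $\|\cdot\|_{E^*}$ is the dual norm.
\end{Proposition}

The norm is built from paths, in the spirit of the James tree space \cite{J1}. The operator is a sum of planar fields $(s,m)\mapsto(s,-s^2/m)$, where $s$ and $m$ are the values of a flow at a node and at one of its ancestors. These fields are monotone and orthogonal to the position vector. They have no potential, and their contributions along a path are bounded by a telescoping sum.\medskip

\pf {\bf Step 1: the norm.} If $0\le l\le L$ and $2^l$ divides $h(u)$, the {\em block} of level $l$ with top $u$ consists of $u$ and its descendants of depth less than $h(u)+2^l$. The blocks of each level partition $\T$. A {\em flow} on a block $I$ is a function $W\in\R^\T$ that vanishes outside $I$ and whose value at each nonbottom node of $I$ is the sum of its values at the two children. Its {\em mass} is its value at the top. The nonnegative flows on $I$ are the nonnegative combinations of the characteristic functions of the top-to-bottom paths in $I$.

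Let $K$ be the closed convex cone of all families $z=(W_I^+,W_I^-)_I$, with two nonnegative flows for each block. For a block $I$ of level $l$ with top $u_I$, put $\lambda_I:=\rho^{2(L-l)}$. Define
\[
Qz:=\sum_I(W_I^+-W_I^-),\qquad m(z)^2:=\sum_{I,\pm}\lambda_IW_I^\pm(u_I)^2,
\]
\[
\|S\|_E:=\min\big\{m(z)\;\big|\;z\in K,\ Qz=S\big\}.
\]
The last function is convex, even, and positively homogeneous. The block of level $L$ gives $\|\one_P\|_E\le1$, and the one-point blocks of level zero give $\|S\|_E\le|S|$. Each node belongs to one block of each level, and a nonnegative flow is bounded by its mass. Hence the Cauchy--Schwarz inequality yields
\[
|(Qz)(t)|\le\Big(\sum_{i=0}^L\rho^{-2i}\Big)^{1/2}m(z)\le\ve^{-1/2}\rho^{-L}m(z)\le\Gamma m(z),
\]
where we used $1-\rho^2\ge\ve$ and $\rho\ge4^{-\ve}$. Thus $\|\cdot\|_E$ is a norm and (i) holds.\smallskip

{\bf Step 2: the operator on one block.} For a node $t$ other than the root, let $2^{k(t)}$ be the largest power of two dividing $h(t)$. Let $\hat t$ be the ancestor of $t$ at depth $h(t)-2^{k(t)}$; this is the binary indexing of \cite{Fe}. Let $I_t$ be the block of level $k(t)$ with top $t$.

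Fix a block $I$ of level $l$ with top $u$. For $t\in I\setminus\{u\}$ we have $k(t)<l$, $\hat t\in I$, and $I_t\subset I$. Given a nonnegative flow $W$ and an arbitrary flow $H$ on $I$, define
\begin{equation}\label{AI}
\la A_I(W),H\ra:=W(u)H(u)+\sum_{t\in I\setminus\{u\}}\rho^{l-k(t)}W(t)\,\xi_t,\qquad
\xi_t:=H(t)-\frac{W(t)}{W(\hat t)}H(\hat t).
\end{equation}
A term with $W(\hat t)=0$ is read as zero. Since $0\le W(t)\le W(\hat t)$, the operator $A_I$ is continuous. Clearly $\la A_I(W),W\ra=W(u)^2$.

Suppose that $H$ is the characteristic function of a top-to-bottom path in $I$. For $t$ off the path we have $W(t)\xi_t\le0$. For $t$ on the path,
\[
W(t)\xi_t=\frac{W(t)}{W(\hat t)}\big(W(\hat t)-W(t)\big)\le W(\hat t)-W(t).
\]
For a fixed value of $k(t)$, the depth intervals $[h(\hat t),h(t)]$ along the path are disjoint. As $W$ is nonincreasing along the path, these differences add up to at most $W(u)$. Summing over $k(t)$ and using linearity in $H$, we obtain
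\begin{equation}\label{AIb}
\la A_I(W),H\ra\le\ve^{-1}W(u)H(u)\quad\mbox{for all nonnegative flows }W,H\mbox{ on }I.
\end{equation}

Now let $W$ be strictly positive on $I$ and let $H$ be any flow on $I$. Differentiating \eqref{AI} gives
\begin{equation}\label{der}
\frac d{ds}\la A_I(W+sH),H\ra\Big|_{s=0}=H(u)^2+\sum_{t\in I\setminus\{u\}}\rho^{l-k(t)}\xi_t^2.
\end{equation}
The same coefficients expand $H$ into nonnegative flows of mass one:
\begin{equation}\label{expand}
H=H(u)\frac W{W(u)}+\sum_{t\in I\setminus\{u\}}\xi_t\frac{W\one_{I_t}}{W(t)}.
\end{equation}
To check this at $r\in I$, put $\phi=H/W$ on $I$, so that $\xi_t/W(t)=\phi(t)-\phi(\hat t)$. The nodes $t\in I\setminus\{u\}$ with $r\in I_t$ are exactly those obtained by starting from $r$ and iterating $t\mapsto\hat t$, stopping before $u$. Hence the right-hand side of \eqref{expand} at $r$ telescopes to $W(r)\phi(r)=H(r)$.\smallskip

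{\bf Step 3: the sum over the blocks.} For $z=(W_I^\pm)\in K$ and a family of flows $\zeta=(H_I^\pm)$, put
\[
\la A(z),\zeta\ra:=\sum_{I,\pm}\lambda_I\la A_I(W_I^\pm),H_I^\pm\ra.
\]
By Step~2 we have
\begin{equation}\label{Ab}
\la A(z),z\ra=m(z)^2,\qquad\la A(z),z'\ra\le\ve^{-1}m(z)m(z')\quad\mbox{for }\;z,z'\in K.
\end{equation}

Let all components of $z$ be strictly positive on their blocks, and expand every $H_I^\pm$ by \eqref{expand}. Each resulting term is a number $b$ times a nonnegative flow of mass one on a block $I'\subset I$. If $I$ and $I'$ have levels $l$ and $k$, then \eqref{der} shows that this term contributes
\[
\lambda_I\rho^{l-k}b^2=\lambda_{I'}\rho^{k-l}b^2
\]
to the derivative $\la A'(z)\zeta,\zeta\ra$. For given $I'$ and $l\ge k$ there are at most two such terms, one for each sign. Therefore the terms attached to $I'$ satisfy
\[
\Big(\sum|b|\Big)^2\le\frac2\ve\sum\rho^{k-l}b^2.
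\]
On each $I'$, collect the terms of $Q\zeta$ with positive and with negative coefficients. This represents $Q\zeta$ by an element of $K$ and gives $\|Q\zeta\|_E^2\le(2/\ve)\la A'(z)\zeta,\zeta\ra$. Integrating along segments, and then using continuity, we arrive at
\begin{equation}\label{Am}
\la A(z)-A(z'),z-z'\ra\ge\frac\ve2\|Qz-Qz'\|_E^2\quad\mbox{for all }\;z,z'\in K.
\end{equation}

{\bf Step 4: elimination of the flows.} Let $\tau\in\R^\T$. The function $m$ is positive on $K\setminus\{0\}$, so $A-Q^*\tau$ is coercive on $K$ by \eqref{Ab}. Its variational inequality on the cone $K$ thus has a solution $z$, which means that
\begin{equation}\label{cvi}
\la A(z),z\ra=\la\tau,Qz\ra,\qquad\la A(z),z'\ra\ge\la\tau,Qz'\ra\quad\mbox{for all }\;z'\in K.
\end{equation}
By \eqref{Am}, the vector $R_E(\tau):=Qz$ does not depend on the choice of $z$, and $R_E$ satisfies \eqref{fs} for $\|\cdot\|_E$ with $\kk=\ve/2$. Hence $R_E$ is continuous and monotone, and $T:=R_E^{-1}$ is maximal monotone and satisfies (ii). For $S=Qz$, relations \eqref{Ab} and \eqref{cvi} give $\la\tau,S\ra=m(z)^2\ge\|S\|_E^2$ and $\|\tau\|_{E^*}\le\ve^{-1}m(z)$. This proves (iii).\epf

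\section{Reduction of Dimension}

The following theorem transfers the preceding construction to a space of dimension about $J^{2/(1-\ve)}$.

\begin{Theorem}{\bf (a strongly monotone operator and a deep tree in low dimension).}\label{low}
Let $\ve\in(0,\frac16]$, let $J\ge2$ be a power of two, and let $d\ge384\Lambda^2$. There is a norm on $X=\R^d$ such that:

{\bf (i)} Some ${\cal C}^\infty$ mapping on a neighborhood of $\B$ is strongly monotone with modulus one and bounded in the dual norm by $66\,\ve^{-3}$.

{\bf (ii)} There are vectors $y_t\in X^*$, indexed by the nonroot nodes of $\T$, and points $x_P\in\B$, indexed by the branches, such that $y_{t'}=-y_t$ for siblings $t,t'$ and
\[
\|y_t\|_*\le\Gamma,\qquad\la y_t,x_P\ra\ge\frac1{12}\quad\mbox{whenever }\;t\in P.
\]
\end{Theorem}

We prepare the proof with three lemmas. A {\em rooted subtree} is a nonempty set $D\subset\T$ that contains all ancestors of its members. Unions and intersections of rooted subtrees are again rooted subtrees. We write $\#D$ for the cardinality of $D$ and put
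\[
\omega(D):=\#D+J.
\]
The first lemma uses the fact that there are few rooted subtrees of a given size. This counting argument is familiar from model-based compressed sensing \cite{BCDH}.

\begin{Lemma}{\bf (random vectors on rooted subtrees).}\label{rip}
For every $d\ge1$ there are Euclidean unit vectors $a_t\in\R^d$, $t\in\T$, such that every rooted subtree $D$ satisfies
\begin{align}
\sum_{t\in D}\la y,a_t\ra^2&\le48\Big(1+\frac{\#D}d\Big)\quad\mbox{for all }\;|y|\le1,\label{r1}\\
\sum_{t\in D\setminus\{r\}}\la a_r,a_t\ra^2&\le\frac{12\,\omega(D)}d\quad\mbox{for all }\;r\in\T.\label{r2}
\end{align}
\end{Lemma}
\pf Choose all coordinates of all $a_t$ independently and uniformly from $\{\pm d^{-1/2}\}$. For a fixed unit vector $y$, the variable $Z_t=\sqrt d\la y,a_t\ra$ satisfies $\E e^{sZ_t}\le e^{s^2/2}$. Integrating over a centered Gaussian $s$ of variance $\frac12$ gives $\E e^{Z_t^2/4}\le\sqrt2$. Hence a sum of at most $n$ of the variables $Z_t^2$ exceeds $12(n+b)$ with probability at most $2^{n/2}e^{-3(n+b)}$.

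There are at most $4^n$ rooted subtrees with $n$ nodes, and $\sum_{n\ge1}(4\sqrt2e^{-3})^n<\frac12$. Take $b=d$, and let $y$ run over a $\frac12$-net of the unit sphere with at most $5^d$ points. Outside an event of probability less than $\frac125^de^{-3d}<\frac12$, estimate \eqref{r1} holds on the net with $12$ in place of $48$. The norm of a linear operator is at most twice its maximum on such a net, and \eqref{r1} follows.

For \eqref{r2}, condition on $a_r$ and take $b=J$. The total probability of failure is less than $\frac122^Je^{-3J}<\frac12$. Thus both estimates hold for some choice of the vectors.\epf

Next consider the following pair of dual norms on $\R^\T$, where $D$ runs over the rooted subtrees:
\begin{equation}\label{Om}
\Omega^*(\gamma):=\max_D\frac{|\gamma\one_D|}{\sqrt{\omega(D)}},\qquad
\Omega(S):=\min\Big\{\sum_D\sqrt{\omega(D)}\,|S_D|\;\Big|\;S=\sum_DS_D,\ {\rm supp}\,S_D\subset D\Big\}.
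\end{equation}
The norm $\Omega$ is one of the structured sparsity norms of Obozinski and Bach \cite{OB}.

\begin{Lemma}{\bf (supports and subgradients).}\label{tight}
Let $S\ne0$ and $\gamma\in\partial\Omega(S)$. There is a rooted subtree $D\supset{\rm supp}\,S$ such that $|\gamma\one_D|^2=\omega(D)$ and, for each $t\in D$, the number $S(t)$ is a positive multiple of $\gamma(t)$.
\end{Lemma}
\pf We have $\Omega^*(\gamma)\le1$ and $\la\gamma,S\ra=\Omega(S)$. Thus the slack $s(D):=\omega(D)-|\gamma\one_D|^2$ is nonnegative. Take an optimal decomposition in \eqref{Om}. Whenever $S_D\ne0$, equality in the Cauchy--Schwarz inequality shows that $s(D)=0$ and that $S_D$ is a positive multiple of $\gamma\one_D$. Since
\[
s(D\cup D')+s(D\cap D')=s(D)+s(D'),
\]
the subtrees with zero slack are closed under unions. The union of those with $S_D\ne0$ has the required properties.\epf

The norm $\Omega$ will force solutions to have small support, but its subdifferential gives no strong monotonicity. We therefore need a strongly convex function that controls $\Omega$ on small subtrees. We define it as an infimum of weighted quadratics, a device used for structured regularizers in \cite{MMP}. Let $\U$ be the set of strictly positive functions in the convex hull of the functions $\one_D/\omega(D)$. This set is convex and dense in that hull, because $\T$ is itself a rooted subtree. Put
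\[
\Psi(S):=\frac1{2J^2}\inf_{U\in\U}\sum_{t\in\T}S(t)^2U(t)^{\ve-1}.
\]

\begin{Lemma}{\bf (a strongly convex substitute on small subtrees).}\label{psi}
The function $\Psi^{1/2}$ is a norm, and the following assertions hold:

{\bf (i)} The operator $\partial(\frac12\Psi)$ is strongly monotone with modulus $\ve/2$ with respect to this norm.

{\bf (ii)} If $\psi\in\partial(\frac12\Psi)(S)$, then $\psi(t)S(t)\ge0$ for all $t$, $\la\psi,S\ra=\Psi(S)$, and $\la\psi,S'\ra\le\Psi(S)^{1/2}\Psi(S')^{1/2}$ for all $S'$.

{\bf (iii)} $\Psi(\one_P)\le1$ for every branch $P$.

{\bf (iv)} If $H$ is supported in a rooted subtree $D$, then $\Omega(H)^2\le2J^2\omega(D)^\ve\,\Psi(H)$.
\end{Lemma}
\pf The second derivative of $(s,u)\mapsto s^2u^{-\rho}$, $u>0$, in the direction $(\sigma,\eta)$ is
\[
u^{-\rho}\Big(2\sigma^2-4\rho\,\sigma\frac{s\eta}u+\rho(1+\rho)\frac{s^2\eta^2}{u^2}\Big)\ge\frac{2(1-\rho)}{1+\rho}\,\sigma^2u^{-\rho}\ge\ve\sigma^2u^{-\rho}.
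\]
Apply this along the segment from $(S,U)$ to $(S',U')$, and take the infimum over $U,U'\in\U$. For $\theta\in[0,1]$ we obtain
\[
\Psi\big((1-\theta)S+\theta S'\big)\le(1-\theta)\Psi(S)+\theta\Psi(S')-\frac\ve2\theta(1-\theta)\Psi(S-S').
\]
The function $\Psi$ is also even and homogeneous of degree two, and it is positive off zero since $U\le1$. Hence $\Psi^{1/2}$ is a norm, and (i) follows from the displayed inequality.

The sign condition in (ii) holds because $\Psi$ is unchanged when one coordinate changes sign. The other two relations hold for every squared norm. For (iii), let $U$ tend to $\one_P/(2J)$.

To prove (iv), take $U\in\U$ and put $U':=(1-\ve)U+\ve\one_D/\omega(D)\in\U$. The arithmetic--geometric mean inequality gives $U'\ge U^{1-\ve}\omega(D)^{-\ve}$ on $D$. If $\Omega^*(\gamma)\le1$, then $\sum_tU'(t)\gamma(t)^2\le1$, and so
\[
\la\gamma,H\ra^2\le\sum_{t\in D}\frac{H(t)^2}{U'(t)}\le\omega(D)^\ve\sum_tH(t)^2U(t)^{\ve-1}.
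\]
It remains to take the supremum over $\gamma$ and the infimum over $U$.\epf

\noindent{\bf Proof of Theorem~\ref{low}.} Take the vectors $a_t$ from Lemma~\ref{rip}, and define $\Pi\colon\R^\T\to\R^d$ by $\Pi S:=\sum_tS(t)a_t$. Introduce two norms on $\R^\T$ by
\[
q(S):=\big(\|S\|_E^2+\Psi(S)\big)^{1/2},\qquad\nu(S):=q(S)+\Lambda^{-1}\Omega(S).
\]
We define the norm of $X=\R^d$ through its dual:
\begin{equation}\label{norm}
\|y\|_*:=\max\Big\{|y|,\ \max_{\nu(S)\le1}\la y,\Pi S\ra\Big\}.
\end{equation}
Then $\|x\|\le|x|$ and $\|\Pi S\|\le\nu(S)$.

With $T$ from Proposition~\ref{tree}, consider for $y\in\B_*$ the variational system
\[
\Pi^*y\in T(S)+\partial\big(\tfrac12\Psi\big)(S)+\Lambda^{-1}\partial\Omega(S).
\]
Its right-hand side is maximal monotone, and it is strongly monotone with modulus $\ve/2$ with respect to $q$. Hence it has a unique solution $S=S_y$. We write
\begin{equation}\label{sys}
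\Pi^*y=\tau+\psi+\Lambda^{-1}\gamma,\qquad\tau\in T(S),\quad\psi\in\partial\big(\tfrac12\Psi\big)(S),\quad\gamma\in\partial\Omega(S).
\end{equation}
We shall apply Lemma~\ref{smooth} to the mapping
\[
\vartheta(y):=y+\Pi S_y,\qquad y\in\B_*.
\]

{\bf Claim 1.} {\em We have $|\tau|\le\ve^{-1}$. If $\|y\|_*=1$, then $\la y,\vartheta(y)\ra\ge\ve^2$.}\smallskip

Put $\beta:=\la\tau,S\ra+\Psi(S)$. Pairing \eqref{sys} with $S$ gives
\[
\beta+\Lambda^{-1}\Omega(S)=\la y,\Pi S\ra\le\nu(S)=q(S)+\Lambda^{-1}\Omega(S).
\]
Together with Proposition~\ref{tree}(iii), this yields $q(S)^2\le\beta\le q(S)$, and so $\beta\le1$. Since $\|\cdot\|_E\le|\cdot|$, we conclude that $|\tau|\le\|\tau\|_{E^*}\le\ve^{-1}$. We also have $\la y,\vartheta(y)\ra\ge|y|^2+\beta$, which settles the second assertion when $|y|=1$.

If $\|y\|_*=1$ and $|y|<1$, then by \eqref{norm} there is $S'\ne0$ with $\la y,\Pi S'\ra=\nu(S')$. Pair \eqref{sys} with $S'$ and use $\la\gamma,S'\ra\le\Omega(S')$. This gives
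\[
q(S')\le\la\tau+\psi,S'\ra\le\ve^{-1}\la\tau,S\ra^{1/2}\|S'\|_E+\Psi(S)^{1/2}\Psi(S')^{1/2}\le\ve^{-1}\beta^{1/2}q(S').
\]
Thus $\beta\ge\ve^2$, and the claim follows.\smallskip

{\bf Claim 2.} {\em For each $y\in\B_*$, the solution $S_y$ is supported in a rooted subtree $D$ with $\omega(D)\le7\Lambda^2\ve^{-2}$.}\smallskip

If $S_y=0$, take the root alone. Otherwise take $D$ from Lemma~\ref{tight}. If $t\in D$ and $\gamma(t)\ne0$, then $S(t)$ is nonzero and has the sign of $\gamma(t)$. Lemma~\ref{psi}(ii) then gives $\psi(t)\gamma(t)\ge0$. It follows from \eqref{sys} that
\[
|\gamma(t)|\le\Lambda\,|\la y,a_t\ra-\tau(t)|\quad\mbox{for all }\;t\in D.
\]
Using \eqref{r1}, Claim~1, and $d\ge384\Lambda^2$, we obtain
\[
\omega(D)=|\gamma\one_D|^2\le2\Lambda^2\Big(48+48\frac{\#D}d+\ve^{-2}\Big)\le\frac14\omega(D)+2\Lambda^2(48+\ve^{-2}).
\]
Since $48\le\frac43\ve^{-2}$, this gives $\omega(D)\le\frac{56}9\Lambda^2\ve^{-2}$ and proves the claim.\smallskip

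{\bf Claim 3.} {\em The mapping $\vartheta$ satisfies \eqref{fs} on $\B_*$ with $\kk=\ve/33$.}\smallskip

Let $y,y'\in\B_*$ and $H:=S_y-S_{y'}$. By Claim~2, $H$ is supported in a rooted subtree $D$ with $\omega(D)\le14\Lambda^2\ve^{-2}$. For $\ve\le\frac16$ we have $(14\ve^{-2})^\ve\le3$, and $J^2\Lambda^{2\ve}=\Lambda^2$ by the choice of $\Lambda$. Lemma~\ref{psi}(iv) thus gives $\Omega(H)^2\le6\Lambda^2\Psi(H)$, and hence $\nu(H)\le4q(H)$. Consequently,
\[
\|\vartheta(y)-\vartheta(y')\|^2\le\big(|y-y'|+4q(H)\big)^2\le\Big(1+\frac{32}\ve\Big)\Big(|y-y'|^2+\frac\ve2q(H)^2\Big).
\]
On the other hand, strong monotonicity of the system gives
\[
\la y-y',\vartheta(y)-\vartheta(y')\ra=|y-y'|^2+\la\Pi^*(y-y'),H\ra\ge|y-y'|^2+\frac\ve2q(H)^2.
\]
These two estimates prove the claim.\smallskip

Assertion (i) now follows from Lemma~\ref{smooth} with $\alpha=\ve^2$ and $\kk=\ve/33$.

To prove (ii), fix $r\in\T$. By \eqref{r2} we have $\Omega^*(\Pi^*a_r-\one_{\{r\}})\le\sqrt{12/d}\le\Lambda^{-1}$. Proposition~\ref{tree}(i) then gives
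\[
\la a_r,\Pi S\ra\le S(r)+\Lambda^{-1}\Omega(S)\le\Gamma\nu(S),
\]
and so $\|a_r\|_*\le\Gamma$. For a branch $P$ we have $q(\one_P)\le\sqrt2$ and $\Omega(\one_P)\le\sqrt2J\le\sqrt2\Lambda$, whence $\nu(\one_P)\le3$. Define
\[
x_P:=\tfrac13\Pi\one_P\in\B,\qquad y_t:=\tfrac12(a_t-a_{t'}),
\]
where $t'$ is the sibling of $t$. Then $\|y_t\|_*\le\Gamma$ and $y_{t'}=-y_t$. Estimate \eqref{r2} with $D=P$ shows that
\[
\big|\la a_r,\Pi\one_P\ra-\one_P(r)\big|\le\sqrt J\sqrt{24J/d}\le\tfrac14\quad\mbox{for all }\;r\in\T.
\]
If $t\in P$, then $t'\notin P$, and therefore $\la y_t,x_P\ra\ge\frac16(\frac34-\frac14)=\frac1{12}$.\epf

\noindent{\bf Proof of Theorem~\ref{main}.} Now let $\ve\in(0,\frac12]$, and put $\eta:=\ve/3$ and $n:=\lfloor d/k\rfloor\ge d/(2k)$. We first find a space $X_0$ of dimension at most $n$ that has a smooth operator as in (i), bounded by $66\eta^{-3}$, and satisfies
\begin{equation}\label{X0}
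{\sf M}(X_0^*)^2\ge c\,\eta\,n^{1/2-3\eta}.
\end{equation}
If $(n/384)^{(1-\eta)/2}<2$, then $n$ is bounded by an absolute constant, and $X_0=\R$ with the identity operator suffices. Otherwise let $J$ be the largest power of two not exceeding $(n/384)^{(1-\eta)/2}$. Then $J\ge n^{(1-\eta)/2}/40$, and we take $X_0$ from Theorem~\ref{low} with $(\eta,n)$ in place of $(\ve,d)$.

Choose a branch $P=\{t_0,\ldots,t_{J-1}\}$ uniformly at random, and put $v_j:=y_{t_1}+\cdots+y_{t_j}$. This is a martingale, because siblings carry opposite vectors. Its increments have norm at most $\Gamma=\eta^{-1/2}J^{2\eta}$, and $\|v_{J-1}\|_*\ge\la v_{J-1},x_P\ra\ge(J-1)/12$. Therefore
\[
{\sf M}(X_0^*)^2\ge\frac{J-1}{144\,\Gamma^2}\ge\frac{\eta J^{1-4\eta}}{288}.
\]
This implies \eqref{X0}, since $(1-\eta)(1-4\eta)/2\ge\frac12-3\eta$.

Let $X$ be the product of $k$ copies of $X_0$ and, if needed, a Euclidean space that brings the dimension to $d$. Give $X$ the maximum norm, so that $X^*$ has the sum norm. Apply the operator of $X_0$ in each copy and the identity in the Euclidean factor. The resulting mapping is strongly monotone with modulus one and is bounded on $\B$ by $66\eta^{-3}k+1$. Together with Proposition~\ref{elem}(ii), this proves (i).

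Finally, run independent copies of a martingale in the $k$ factors of $X^*$, one after another. The expected terminal norm and the sum of the expected squared increments are both multiplied by $k$. Hence ${\sf M}(X^*)^2\ge k\,{\sf M}(X_0^*)^2$, and (ii) follows from \eqref{X0} and Lemma~\ref{type}.\epf

\section{Applications to Variational Inequalities, Type Constants, and Stochastic Optimization}

We first return to systems with a basic parameter.

\begin{Proposition}{\bf (full stabilization of monotone variational inequalities).}\label{pvi}
Let $F\colon\B\to X^*$ be continuous, strongly monotone with modulus one, and bounded in norm by $M$. For $p$ in a metric space, let $f(\cdot,p)\colon\B\to X^*$ be continuous and monotone, with $\|f(x,p)-f(x,p')\|_*\le\ell\,{\rm dist}(p,p')$. Then for each $\kk>0$ the system
\[
v\in f(x,p)+\kk F(x)+N_\B(x)
\]
has a unique solution $x=\vartheta(v,p)$. It satisfies \eqref{fs} for fixed $p$, as well as
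\[
\kk\|\vartheta(v,p)-\vartheta(v',p')\|\le\|v-v'\|_*+\ell\,{\rm dist}(p,p'),\qquad\max_{u\in\B}\la v-f(x,p),u-x\ra\le2\kk M.
\]
\end{Proposition}
\pf Solutions exist since $\B$ is compact. Adding the variational inequalities for two solutions $x,x'$ gives
\[
\kk\|x-x'\|^2\le\la v-v',x-x'\ra+\ell\,{\rm dist}(p,p')\|x-x'\|.
\]
This proves uniqueness and both stability estimates. The residual is at most $\kk\max_{u\in\B}\la F(x),u-x\ra\le2\kk M$.\epf

In Euclidean spaces these stability estimates give Lipschitzian full stability in the sense of \cite[Definition~4.1]{MN}. In the spaces of Theorem~\ref{main} with $k=1$, a single smooth operator stabilizes all such problems, with residual $\delta$ and Lipschitz modulus $C\ve^{-3}/\delta$ in $v$. Every argminimum mapping with the same residual has modulus at least $c\,\ve d^{1/2-\ve}/\delta$, already for $f=0$.

The next consequence involves only the geometry of the space.

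\begin{Corollary}{\bf (Gaussian type and martingale type).}
Every $d$-dimensional normed space $Y$ satisfies ${\sf M}(Y)\le d^{1/4}\sqrt{8\,{\sf T}(Y)}$. For all $d\ge1$ and $\ve\in(0,\frac12]$ there is a $d$-dimensional space $Y$ with
\[
{\sf T}(Y)\le C\ve^{-3/2}\quad\mbox{and}\quad{\sf M}(Y)\ge c\sqrt\ve\,d^{1/4-\ve/2}.
\]
\end{Corollary}
\pf Write $Y=X^*$. Combine Lemma~\ref{type} with Theorem~\ref{upper} for the first assertion, and with Theorem~\ref{main} for $k=1$ for the second.\epf

Srebro, Sridharan, and Tewari \cite{SST} showed that mirror descent with a suitable potential is nearly optimal for online convex optimization. Our last result shows that the corresponding stochastic problem can be easier by a power of the dimension. The {\em regret} of an online strategy is its total loss minus the total loss of the best fixed point of $\B$.

\begin{Corollary}{\bf (stochastic and online convex optimization).}
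For all sufficiently large $d$ there is a norm on $\R^d$ with the following properties:

{\bf (i)} Let $f_1,\ldots,f_n$ be independent samples from an unknown distribution of convex $1$-Lipschitz functions on $X$ that vanish at the origin, and let $\bar f:=\E f_1$. There is a rule, independent of the distribution, that selects from the sample a point $\hat x\in\B$ with
\[
\E\bar f(\hat x)-\min_\B\bar f\le C\sqrt{(\log d)^3/n}.
\]

{\bf (ii)} For every $n\le c\sqrt d$, every online strategy on $\B$, randomized or not, has expected regret at least $cn/\sqrt{\log d}$ on some sequence of $n$ linear $1$-Lipschitz losses.
\end{Corollary}
\pf Apply Theorem~\ref{low} with $\ve=1/\log d$ and the largest admissible $J$. Then $c\sqrt d\le J\le\sqrt d$ and $\Gamma\le e\sqrt{\log d}$, and the operator $F$ from Theorem~\ref{low}(i) is bounded by $M=66\log^3d$.

For (i), put $\hat f:=\frac1n\sum f_i$, and let $\hat x$ solve $0\in\partial\hat f(x)+\kk F(x)+N_\B(x)$. Then
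\[
\hat f(\hat x)-\hat f(u)\le\kk\la F(\hat x),u-\hat x\ra\le2\kk M\quad\mbox{for all }\;u\in\B.
\]
Replace $f_i$ by an independent copy, and call the new solution $\hat x^i$. Adding the first inequalities for the two samples gives $\|\hat x-\hat x^i\|\le2/(\kk n)$. We now use the replacement argument of \cite{BE,SSSS}. Since $\hat x^i$ is independent of $f_i$ and has the law of $\hat x$,
\[
\E\bar f(\hat x)=\frac1n\sum_i\E f_i(\hat x^i)\le\E\hat f(\hat x)+\frac2{\kk n}\le\min_\B\bar f+2\kk M+\frac2{\kk n}.
\]
The choice $\kk=(Mn)^{-1/2}$ proves (i).

For (ii), let $n\le J-1$, choose a uniformly random branch $P=\{t_0,\ldots,t_{J-1}\}$, and use the loss $-\Gamma^{-1}\la y_{t_j},\cdot\ra$ in round $j$. Every strategy has expected total loss zero, whereas $x_P$ has total loss at most $-n/(12\Gamma)$. Hence some branch gives the asserted regret.\epf

Assertion (i) concerns the number of samples only. The operator $F$ is defined through an auxiliary system of size exponential in $J$, and we make no claim that it can be evaluated efficiently.

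\end{document}
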